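# Every Finite-Dimensional Entangled State Increases the Secrecy Capacity of Some Classical Multiple Access Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which noisy shared states help the two transmitters of a classical multiple-access wiretap channel (MAC-WTC) when the eavesdropper holds the purification. In finite dimension, the answer is exactly the entangled states. For every entangled state $\rho$, we construct channels $W_k$ whose unassisted secrecy sum capacity is exponentially small in $k$, while $k$ copies of $\rho$ per channel use give a secure rate exponentially close to one bit. This includes states with a local hidden-variable model and states with no distillable secret key. Provided that the transmitters' measurements are trusted, the codes leak nothing even if the eavesdropper replaces the shared state. We also characterize the finite classical sources that help on some MAC-WTC. Finally, we give an entangled state that, when shared between sender and receiver, does not increase the private capacity of any finite-dimensional memoryless quantum wiretap channel without feedback. This answers a question of Cai and Winter in the negative.

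## I. Introduction

Transmitters that share a wiretap channel [1], [2] can protect one another by coordinating their inputs. Tekin and Yener [3] studied cooperative jamming over the MAC-WTC, and Wiese and Boche [4] studied encoders with common randomness. Entanglement is another means of coordination. Leditzky et al. [5] showed that it can increase the sum capacity of a classical multiple-access channel, and Pereg et al. [6] gave general coding theorems. Recently, ZivariFard and Wang [7] introduced the MAC-WTC with entangled transmitters. Using the magic square game, they showed that maximally entangled states can enlarge its secrecy capacity region.

In [7], the shared state is chosen by the code designer and is uncorrelated with the eavesdropper. Mixed states play no separate role there, because their purifying system can be handed to the transmitters [7, Lemma 1]. When the noise comes from distributing the state, however, the safe assumption is that the purifying system belongs to the eavesdropper. Which states are then still of use for secure multiple access?

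Secret key agreement does not settle this question. Gisin and Wolf [8] and Acín and Gisin [9] showed that measuring an entangled state gives correlations that cannot be created by public discussion. But such correlations need not yield a key [10], and there are entangled states with no distillable key [11]. Moreover, the transmitters of a MAC-WTC cannot talk to each other at all.

Every entangled state is known to help in certain tasks with quantum inputs, such as channel discrimination [12] and semiquantum games [13]. Capacities are harder to treat, because the unassisted competitor may code across many channel uses. Bäuml, Winter, and Yang [14] asked whether every entangled state shared by sender and receiver increases the classical capacity of some quantum channel. They proved this for channels with memory and feedback, under a restriction to product encodings. Cai and Winter [15] asked the corresponding question for point-to-point quantum wiretap channels, with the purification held by the eavesdropper.

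In this work, we show that a finite-dimensional state shared by the transmitters helps on some MAC-WTC if and only if it is entangled. Our channels are classical and memoryless, have no feedback, and place no restriction on the competing codes. The gain can be made unbounded as a ratio, at any positive rate of copies per channel use. We then show that two natural analogues of this statement fail. For finite classical sources we find the exact criterion for being useful, and some sources that cannot be created by public discussion do not meet it. For states shared between sender and receiver, we answer the questions of [14] and [15] negatively for finite-dimensional memoryless channels without feedback.

Our construction starts from the linear identities satisfied by an overcomplete measurement. Zhang et al. [16] showed that local models respecting all such identities exist only for separable states; see also [17]. Lemma 1 below is a finite form of their result. The reading of such identities as obliviousness constraints goes back to [18]. In those works the constraints are imposed on the classical competitor, whereas a channel code is free to violate them. Our contribution is a channel on which violations reveal the transmitted bit to the eavesdropper, together with a bound that holds for arbitrary independent inputs.

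Section II states the problem. Section III presents the main result and an example. Section IV treats classical sources and sender–receiver entanglement, and Section V concludes. The proofs are in the appendices.

*Notation:* Alphabets are finite and Hilbert spaces are finite-dimensional unless stated otherwise. Entropy $H$, mutual information $I$, and the binary entropy function $h$ are in bits. We write $\mathbb 1$ for the identity, $\|\cdot\|$ for the operator norm, and $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ for the Pauli matrices. PMF stands for probability mass function and POVM for positive operator-valued measure.

## II. Problem Statement

A MAC-WTC is a memoryless channel $W=W_{YZ|X_1X_2}$ in which the receiver observes $Y$ and the eavesdropper observes $Z$. A *resource* is a state $\omega_{E_1E_2F}$, of which Transmitter $i$ holds $E_i$ and the eavesdropper holds $F$. **When a bipartite state $\rho_{E_1E_2}$ is used as a resource, $\omega$ is a purification of $\rho$.**

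**Definition 1 (Code Components).** A $(2^{nR_1},2^{nR_2},n)$ code consists of:

- message sets $\mathcal M_i=\{1,\dots,\lfloor 2^{nR_i}\rfloor\}$, for $i\in\{1,2\}$;
- a number $N\ge0$ of independent copies of $\omega$;
- for each $i$ and $m_i\in\mathcal M_i$, a POVM on $E_i^N$ whose outcome is the channel input $X_i^n$;
- a decoder $\mathcal Y^n\to\mathcal M_1\times\mathcal M_2$.

Local randomness is included in the POVMs, so $N=0$ gives the unassisted codes with stochastic encoders.

**Definition 2 (Secrecy Capacity).** Let $M=(M_1,M_2)$ be uniform. A rate pair is achievable if some sequence of codes has vanishing error probability and $I(M;Z^nF^N)\to0$. The secrecy capacity region is the closure of the set of achievable pairs. A resource is *useless* if, for every MAC-WTC, this region equals the unassisted region.

We write $C(W,\omega,\theta)$ for the supremum of achievable sum rates with $N\le\theta n$, and $C_0(W)$ for the unassisted value.

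**Definition 3 (Tamper-Proof Code).** A code is *tamper-proof* if the following holds for every system $F'$ and every state of $E_1^NE_2^NF'$ used in place of $\omega^{\otimes N}$: the resulting joint state of $Z^n$ and $F'$ is the same for all message pairs.

Thus the eavesdropper may prepare the shared systems herself, independently of the messages. She may disrupt decoding in this way, but she learns nothing. The transmitters' measurements are trusted.

## III. Main Results

### A. Which States Increase the Secrecy Capacity

**Theorem 1.** *Let $\rho$ be a finite-dimensional entangled state. There exist $c>0$ and MAC-WTCs $W_1,W_2,\dots$, depending on $\rho$, such that for every $k$:*

1. *$C_0(W_k)\le e^{-ck}$, even if secrecy is weakened to $I(M;Z^n)=o(n)$;*
2. *every pair $(R_1,0)$ with $R_1<1-e^{-ck}$ is achievable by tamper-proof codes that use $k$ copies of $\rho$ per channel use.*

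Tamper-proof codes have zero leakage for every message distribution. Theorem 1 therefore also holds under the semantic security criterion of [7].

**Corollary 1.** *A finite-dimensional bipartite state $\rho$, with its purification held by the eavesdropper, is useless if and only if it is separable. If $\rho$ is entangled, then for all $\theta>0$ and $\Lambda>0$ there is a MAC-WTC $W$ with $C(W,\rho,\theta)>\Lambda\,C_0(W)$.*

For tamper-proof codes, the bound $e^{-ck}$ cannot be replaced by zero.

**Proposition 1.** *Suppose that $W$ has a tamper-proof code with at least two message pairs whose error probability, for some shared state, is below $1/2$. Then $C_0(W)>0$.*

These three statements are proved in Appendix C.

### B. Channel Construction

Let $L_i=\{L_i(a)\}_{a\in\mathcal A_i}$ be a POVM on $E_i$. A *check* for $L_i$ is a function $f:\mathcal A_i\to[-1,1]$ such that

$$\sum_a f(a)L_i(a)=0.\tag{1}$$

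A PMF on $\mathcal A_i$ is *admissible* if every check has mean zero under it. The checks span the kernel of the map $f\mapsto\sum_af(a)L_i(a)$, and the orthogonal complement of this kernel is the range of the adjoint. Hence an admissible PMF has the form

$$p_i(a)=\operatorname{Tr}[\Gamma_iL_i(a)],\qquad \Gamma_i=\Gamma_i^\dagger,\quad\operatorname{Tr}\Gamma_i=1.\tag{2}$$

The operator $\Gamma_i$ need not be positive.

**Lemma 1 (Finite Witness).** *For every finite-dimensional entangled $\rho$, there are POVMs $L_1,L_2$ with finitely many outcomes and a score $w:\mathcal A_1\times\mathcal A_2\to[-1,1]$ such that*

$$\mu\triangleq\sum_{a_1,a_2}w(a_1,a_2)\operatorname{Tr}[(L_1(a_1)\otimes L_2(a_2))\rho]>0,\tag{3}$$

$$\mathbb E_{p_1\times p_2}[w]<0\quad\text{for all admissible }p_1,p_2.\tag{4}$$

Lemma 1 is proved in Appendix A. Fix such $L_1,L_2,w$. Let $f_1,\dots,f_r$ be a list of checks containing a spanning set for each of the two POVMs. We regard each $f_j$ as a function of $a=(a_1,a_2)$ that depends on only one coordinate.

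The inputs of $W_k$ are

$$X_1=(U,A_1^k)\in\{0,1\}\times\mathcal A_1^k,\qquad X_2=A_2^k\in\mathcal A_2^k.$$

Write $A(s)=(A_{1,s},A_{2,s})$ for the pair in slot $s$. Independently for $s=1,\dots,k$, the channel draws $J_s$ uniformly from $\{0,\dots,r\}$ and generates $O_s$ as follows:

- if $J_s=0$, then $O_s=A(s)$;
- if $J_s=j\ge1$, then $O_s=o\in\{-1,1\}$ with probability $\frac12\big(1+o\,Uf_j(A(s))\big)$.

The outputs are

$$Z=(J_s,O_s)_{s=1}^k,\qquad Y=\begin{cases}U,&T(Z)>0,\\ ?,&\text{otherwise},\end{cases}\qquad T(Z)\triangleq\sum_{s:J_s=0}w(O_s).\tag{5}$$

The eavesdropper sees $U$ only through its product with a check. By (1), measurement outcomes leave every check unbiased, whatever state is measured. Independent transmitters face a conflict: biasing a check reveals $U$, while leaving all checks unbiased makes the score negative and erases $U$. The next lemma, proved in Appendix B, shows that dependence among the slots does not avoid this conflict.

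**Lemma 2 (Independent Inputs).** *If (4) holds, there is $c_0>0$ such that, for every $k$ and all independent inputs $X_1,X_2$ to $W_k$,*

$$H(Y|Z)\le e^{-c_0k}.$$

**Remark 1 (The Gap Is Due to Secrecy).** By (3), some pair $a$ has $w(a)>0$. Sending it in every slot delivers $U$ with probability $1-(r/(r+1))^k$. Without the secrecy constraint, rates close to one bit therefore need no assistance.

**Remark 2 (Secret Common Randomness).** Common randomness that is assumed to be hidden from the eavesdropper, as in [7, Definition 3], can simulate our measurement outcomes and achieves the same rate on $W_k$. Theorem 1 says that on these channels $\rho$ can replace that assumption, even if no key can be distilled from $\rho$.

### C. Example

Consider the Werner states [19]

$$\rho_v=\tfrac14\Big(\mathbb 1-v\sum_{j=1}^3\sigma_j\otimes\sigma_j\Big),\qquad 0\le v\le1.$$

They are entangled for $v>1/3$. For $v\le1/2$, a single copy has a local hidden-variable model for all POVMs [20], [21]. We give one explicit channel family that works for every $v>0.42$.

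Let $\mathcal A_1$ consist of the 12 unit vertices of a regular icosahedron, and let $\mathcal A_2$ consist of the 20 unit normals of its faces. Set

$$L_i(a)=\frac{\mathbb 1+a\cdot\sigma}{|\mathcal A_i|},\qquad w(a_1,a_2)=-\frac{a_1\cdot a_2+0.14}{2}.$$

Both sets are symmetric about the origin, and the average of $aa^{\mathsf T}$ over each is $\mathbb 1/3$. Under $\rho_v$, the outcomes have PMF $(1-v\,a_1\cdot a_2)/240$. Thus $\mathbb E[a_1\cdot a_2]=-v/3$, and (3) holds for $v>0.42$.

By (2), an admissible PMF is $p_i(a)=(1+g_i\cdot a)/|\mathcal A_i|$ for some $g_i\in\mathbb R^3$, and its mean is $g_i/3$. Nonnegativity and symmetry give $|g_i\cdot a|\le1$ on $\mathcal A_i$. Hence $g_2$ lies in the icosahedron of inradius one, whose vertices are $\kappa a_1$ for $a_1\in\mathcal A_1$, where $\kappa=\sqrt{15-6\sqrt5}<1.26$. It follows that $|g_1\cdot g_2|\le\kappa$. Therefore $|\mathbb E[a_1\cdot a_2]|\le\kappa/9<0.14$, which proves (4).

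## IV. Other Shared Resources

### A. Classical Sources

Let the resource be a classical source $p_{S_1S_2F}$, where Transmitter $i$ observes $S_i$. Write $S=(S_1,S_2)$, and let $P$ be its PMF. Given a channel $p_{Q|S}$, we say that $F$ is *less noisy* than $Q$ if $I(V;F)\ge I(V;Q)$ for every finite $V$ and every joint law of $(V,S)$ with $S\in\operatorname{supp}P$. Here $F$ and $Q$ are generated from $S$ by $p_{F|S}$ and $p_{Q|S}$. We allow $Q$ to take values in any standard Borel space.

**Theorem 2.** *A finite classical source is useless if and only if there is a channel $p_{Q|S}$ such that $S_1$ and $S_2$ are conditionally independent given $Q$, and $F$ is less noisy than $Q$.*

Theorem 2 is proved in Appendix D. Its condition is the one that Gohari, Günlü, and Kramer [22] showed to be sufficient for a zero secret key rate. Pauwels, Gisin, and Renner [10, Theorem 1 and its proof] found a source that satisfies it and yet has positive intrinsic information. By Theorem 2, their source is useless. Thus the secret correlations provided by [8], [9] do not by themselves imply Theorem 1.

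### B. Entanglement Between Sender and Receiver

In the model of Cai and Winter [15], one sender holds $E_1^N$, the receiver holds $E_2^N$, and the eavesdropper holds the purifying system $F^N$. The sender applies a message-dependent quantum operation to $E_1^N$. Its output enters $n$ uses of a memoryless quantum channel with outputs $Y$ and $Z$. The receiver measures $Y^nE_2^N$, and there is no feedback. Let $E_1=\mathbb C^2$ and $E_2=\mathbb C^2\oplus\mathbb C|e\rangle$, and define

$$\rho^\star=\tfrac25\,\rho_{1/2}+\tfrac35\,\tfrac{\mathbb 1}{2}\otimes|e\rangle\langle e|.$$

This state is entangled, because a local projection turns it into $\rho_{1/2}$.

**Theorem 3.** *In this model, no number of copies of $\rho^\star$ increases the private capacity of any finite-dimensional quantum wiretap channel, even if secrecy is weakened to $I(M;Z^nF^N)=o(n)$. In particular, $\rho^\star$ does not increase the classical capacity of any finite-dimensional memoryless quantum channel without feedback.*

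Theorem 3 is proved in Appendix E. By Corollary 1, the same state gives an unbounded multiplicative gain when it is shared between two transmitters.

## V. Conclusion

When the eavesdropper holds the purification, a finite-dimensional state helps on some classical MAC-WTC exactly when it is entangled. The analogous statements fail for classical secret correlations and for entanglement between sender and receiver.

The channels and the exponent in Theorem 1 depend on the state, and the alphabets grow exponentially with $k$. We do not know whether every entangled state can raise some secrecy sum capacity from exactly zero. By Proposition 1, this would require codes that are not tamper-proof.

## Appendix A: Proof of Lemma 1

The separable states form a compact convex set. Hence there is a Hermitian $\Omega$ with $\operatorname{Tr}[\Omega\rho]>0$ and $\operatorname{Tr}[\Omega\xi]<0$ for every separable $\xi$.

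Let $\mathcal D_i(\eta)$ be the set of Hermitian operators $\Gamma$ on $E_i$ with $\operatorname{Tr}\Gamma=1$ and $\Gamma\succeq-\eta\mathbb 1$. These sets are compact and decrease to the set of states as $\eta\downarrow0$. Thus, for some $\eta>0$,

$$\operatorname{Tr}[\Omega(\Gamma_1\otimes\Gamma_2)]<0\quad\text{on }\mathcal D_1(\eta)\times\mathcal D_2(\eta).\tag{6}$$

Fix $i$, and put $d=\dim E_i$ and $\delta=\min\{\eta/2,1/(2d)\}$. Take a finite $\delta$-net of the rank-one projectors in trace norm, and complete each of its vectors to an orthonormal basis. Let $b$ be the number of bases, and let $\{\Pi_a\}$ list the projectors onto all their vectors. Then $L_i(a)=\Pi_a/b$ is a POVM. For every Hermitian $\Gamma$ and unit vector $\psi$, some $a$ satisfies

$$\big|\operatorname{Tr}[\Gamma\Pi_a]-\langle\psi|\Gamma|\psi\rangle\big|\le\delta\|\Gamma\|.\tag{7}$$

If $\Gamma$ is orthogonal to every $\Pi_a$, then (7) gives $\|\Gamma\|\le\delta\|\Gamma\|$, so $\Gamma=0$. The $L_i(a)$ therefore span the Hermitian operators, and we can write

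$$\Omega=\sum_{a_1,a_2}w(a_1,a_2)\,L_1(a_1)\otimes L_2(a_2)$$

with $w$ real. After scaling $\Omega$ we have $|w|\le1$, and (3) holds.

Now let $p_i$ be admissible, with $\Gamma_i$ as in (2). Suppose that the least eigenvalue of $\Gamma_i$ is $-t<0$. Since $\operatorname{Tr}\Gamma_i=1$, we have $\|\Gamma_i\|\le1+dt$. Applying (7) to the corresponding eigenvector and using $p_i\ge0$ gives

$$0\le-t+\delta(1+dt).$$

Hence $t\le2\delta\le\eta$, and $\Gamma_i\in\mathcal D_i(\eta)$. Since $\mathbb E_{p_1\times p_2}[w]=\operatorname{Tr}[\Omega(\Gamma_1\otimes\Gamma_2)]$, (4) follows from (6). ∎

## Appendix B: Proof of Lemma 2

For a product PMF $p$ on $\mathcal A_1\times\mathcal A_2$, define

$$w(p)=\mathbb E_p[w],\qquad\beta_j(p)=\mathbb E_p[f_j],\qquad B(p)=\sum_{j=1}^r\beta_j(p)^2.$$

By (4) and compactness, there is $\alpha\in(0,1]$ such that $w(p)<-\alpha$ whenever $B(p)=0$. The continuous function $B$ is then bounded away from zero on the compact set $\{p:w(p)\ge-\alpha\}$. Hence there is $\zeta>0$ such that

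$$w(p)\le-\alpha+\zeta B(p)\quad\text{for every product PMF }p.\tag{8}$$

Set $\lambda=\min\{\alpha/4,1/(8\zeta)\}$ and $c_0=\lambda\alpha/(2(r+1))$. These constants do not depend on $k$.

Let $X_1$ and $X_2$ be independent. If $U$ is constant, then $H(Y|Z)=0$. Otherwise, let $\pi_u=\Pr(U=u)$, and let $P_u$ be the law of $Z$ given $U=u$. The standard inequality $h(x)\le2\sqrt{x(1-x)}$ gives

$$\begin{aligned}H(Y|Z)&=\sum_{z:T(z)>0}\Pr(Z=z)\,h\big(\Pr(U=1|Z=z)\big)\\&\le2\sqrt{\pi_0\pi_1}\sum_{z:T(z)>0}\sqrt{P_0(z)P_1(z)}\\&\le\sum_z\sqrt{P_0(z)P_1(z)}\;e^{\lambda T(z)}.\end{aligned}\tag{9}$$

We bound this sum one slot at a time. Write $z_s=(j_s,o_s)$ and $T(z)=\sum_st(z_s)$, where $t(0,a)=w(a)$ and $t(j,o)=0$ for $j\ge1$. Fix a history $z^{s-1}$ that has positive probability under both $P_0$ and $P_1$. Other histories contribute nothing to (9).

Given $U=1$, the sequences $A_1^k$ and $A_2^k$ are independent. The likelihood of $z^{s-1}$ is a function of $a_1^k$ times a function of $a_2^k$. Indeed, up to constants, a slot with $j=0$ contributes a product of two indicators, and any other slot contributes a factor that involves only one transmitter. Therefore the law $p$ of $A(s)$ given $(U=1,z^{s-1})$ is a product PMF.

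Let $q$ be the law of $A(s)$ given $(U=0,z^{s-1})$. Then

$$\begin{aligned}&\sum_{z_s}\sqrt{P_0(z_s|z^{s-1})P_1(z_s|z^{s-1})}\;e^{\lambda t(z_s)}\\&\overset{(a)}=\frac1{r+1}\Bigg[\sum_a\sqrt{q(a)p(a)}\,e^{\lambda w(a)}+\sum_{j=1}^r\frac{\sqrt{1+\beta_j(p)}+\sqrt{1-\beta_j(p)}}2\Bigg]\\&\overset{(b)}\le\frac1{r+1}\Big[\big(\mathbb E_p[e^{2\lambda w}]\big)^{1/2}+r-B(p)/8\Big]\\&\overset{(c)}\le1+\frac{\lambda w(p)+2\lambda^2-B(p)/8}{r+1}\\&\overset{(d)}\le1-c_0,\end{aligned}$$

where

- $(a)$ holds because $J_s$ is independent of the inputs and the past, and the check outputs are uniform when $U=0$;
- $(b)$ follows from the Cauchy–Schwarz inequality and $\frac12(\sqrt{1+\beta}+\sqrt{1-\beta})\le1-\beta^2/8$;
- $(c)$ follows from $e^x\le1+x+x^2$ for $|x|\le1$, and $\sqrt{1+x}\le1+x/2$;
- $(d)$ follows from (8), $\lambda\zeta\le1/8$, and $2\lambda^2\le\lambda\alpha/2$.

Summing in (9) over $z_k,z_{k-1},\dots,z_1$ in turn gives $H(Y|Z)\le(1-c_0)^k\le e^{-c_0k}$. ∎

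## Appendix C: Proofs of Theorem 1, Corollary 1, and Proposition 1

### A. Upper Bound in Theorem 1

For any MAC-WTC, consider unassisted codes with vanishing error probability and $I(M;Z^n)=o(n)$. By Fano's inequality,

$$H(M)\le I(M;Z^n)+H(Y^n|Z^n)+H(M|Y^n)\le\sum_{t=1}^nH(Y_t|Z_t)+o(n).$$

The two inputs are independent at each time $t$. Hence, also under weak secrecy,

$$C_0(W)\le\max_{p_{X_1}p_{X_2}}H(Y|Z).\tag{10}$$

Lemma 2 now gives $C_0(W_k)\le e^{-c_0k}$.

### B. Encoding and Error Analysis

Assign one copy of $\rho$ to each of the $nk$ slots. Transmitter $i$ measures its share with $L_i$ and places the outcome in that slot. Transmitter 1 chooses $U^n$ as a codeword of an ordinary erasure code.

In each channel use, $T(Z)$ is a sum of $k$ independent variables in $[-1,1]$, each with mean $\mu/(r+1)$. These sums are independent of $U^n$ and of one another. By Hoeffding's inequality, the channel from $U$ to $Y$ is a memoryless erasure channel with erasure probability at most $e^{-c_1k}$, where $c_1=\mu^2/(2(r+1)^2)$. Every rate below $1-e^{-c_1k}$ can therefore be decoded reliably.

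### C. Security Analysis

Fix $u^n$. The transmitters' measurements, followed by the channel to the eavesdropper, form a POVM on $E_1^{nk}E_2^{nk}$ that is a tensor product over the slots. In one slot, the outcome $(0,a)$ has operator $L_1(a_1)\otimes L_2(a_2)/(r+1)$. For $j\ge1$, (1) shows that the outcome $(j,o)$ has operator

$$\sum_a\frac{1+o\,uf_j(a)}{2(r+1)}\,L_1(a_1)\otimes L_2(a_2)=\frac{\mathbb 1}{2(r+1)}.$$

None of these operators depends on $u$. For every state of $E_1^{nk}E_2^{nk}F'$, the joint state of $Z^n$ and $F'$ is therefore independent of $u^n$. The code is tamper-proof, and Theorem 1 follows with $c=\min\{c_0,c_1\}$. ∎

### D. Proof of Corollary 1

Let $\rho$ be entangled, and take $k\ge\theta$. Run the code above on $\lfloor\theta n/k\rfloor$ channel uses, and send constant inputs on the rest. This gives

$$C(W_k,\rho,\theta)\ge\frac\theta k\,(1-e^{-ck}),$$

which exceeds $\Lambda e^{-ck}$ for large $k$.

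Now let $\rho$ be separable, so that it is a finite mixture of pure product states $|\phi_q\rangle|\chi_q\rangle$ with weights $\pi(q)$. The leakage does not depend on the choice of purification, so we take $\sum_q\sqrt{\pi(q)}\,|\phi_q\rangle|\chi_q\rangle|q\rangle_F$. Measuring $F^N$ gives a sequence $Q^N$ that is independent of $M$. By data processing,

$$I(M;Z^n|Q^N)=I(M;Z^nQ^N)\le I(M;Z^nF^N).\tag{11}$$

Given $Q^N=q^N$, the shared state is a product, so the code reduces to an unassisted code. By (11) and averaging, there is a $q^N$ for which the sum of the error probability and the leakage is at most that of the original code. Thus $\rho$ is useless. ∎

### E. Proof of Proposition 1

For each message pair $m$, the output $Y^n$ is the outcome of a POVM on $E_1^NE_2^N$. These POVMs are not all equal, since the error probability is below $1/2$. Hence they differ for two pairs $m,m'$ that differ in only one coordinate.

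Product states span the Hermitian operators, so some product state gives different laws of $Y^n$ under $m$ and $m'$. The transmitters can prepare this state locally. The choice between $m$ and $m'$ is then a binary-input channel, controlled by one transmitter, with positive capacity to the receiver. By Definition 3, the eavesdropper's output is independent of this choice. Coding over independent uses of this channel gives a positive secure rate. ∎

## Appendix D: Proof of Theorem 2

### A. Sufficiency

Generate $Q^N$ from $S^N$ through $p_{Q|S}$, using fresh randomness. For $1\le t\le N$, let $D_t=(Z^n,F^{t-1},Q_{t+1}^N)$. Then $(M,D_t)-S(t)-(F_t,Q_t)$ is a Markov chain. Applying the less-noisy condition for each value of $D_t$ gives

$$I(M;Q_t|D_t)\le I(M;F_t|D_t).$$

Replacing $Q_t$ by $F_t$ for one $t$ at a time proves (11). Given $Q^N$, the sequences $S_1^N$ and $S_2^N$ are independent. The averaging argument that follows (11) shows that the source is useless.

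### B. Necessity

Assume that no such channel $p_{Q|S}$ exists. Let $\mathcal P$ be the compact set of product PMFs on $\mathcal S_1\times\mathcal S_2$. Let $\mathfrak M$ be the set of probability measures on $\mathcal P$ with mean $P$. It is nonempty, convex, and weakly compact. Each $\nu\in\mathfrak M$ defines a variable $Q\sim\nu$, with $S\sim q$ given $Q=q$, that makes $S_1$ and $S_2$ conditionally independent.

A *probe* $\tau$ is a channel from $\mathcal S_1\times\mathcal S_2$ to a finite pair $(V,G)$. Let $\varphi_\tau(q)$ be $H(V|G)$ when $S\sim q$, and let $h_\tau=H(V|G,F)$ under the given source. Choosing among finitely many probes at random, and appending the choice to $G$, averages both $\varphi_\tau$ and $h_\tau$. Define

$$\Delta(\tau,\nu)=h_\tau-\int\varphi_\tau\,d\nu=I(V;Q|G)-I(V;F|G).$$

This function is continuous and affine in $\nu$.

*Step 1: one probe for all $\nu$.* Fix $\nu\in\mathfrak M$. By assumption, some law $p'(v,s)$ with $s\in\operatorname{supp}P$ has $I(V;Q)>I(V;F)$. For small $\gamma>0$, consider the following probe. On input $s\in\operatorname{supp}P$, it sets $G=1$ with probability $\gamma p'(s)/P(s)$, and then draws $V\sim p'(\cdot|s)$. In all other cases, $G=0$ and $V$ is constant. Given $G=1$, the pair $(V,S)$ has law $p'$, so $\Delta(\tau,\nu)>0$.

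By compactness, finitely many probes $\tau_l$ satisfy $\min_\nu\max_l\Delta(\tau_l,\nu)>0$. The minimax theorem gives a mixture $\tau$ of them with $\Delta(\tau,\nu)>0$ for all $\nu\in\mathfrak M$.

*Step 2: removing the constraint on the mean.* By Step 1, the point $(P,h_\tau)$ lies outside the closed convex set

$$\Big\{\Big(\int q\,d\nu,\;t\Big):\ \nu\text{ is a probability measure on }\mathcal P,\ \ t\le\int\varphi_\tau\,d\nu\Big\}.$$

Take a linear functional whose value at $(P,h_\tau)$ exceeds its supremum over this set. Its coefficient of $t$ is nonnegative, because $t$ is unbounded below. The coefficient is nonzero, because the set contains points with first coordinate $P$. After normalizing, we obtain a function $\ell$ on $\mathcal S_1\times\mathcal S_2$ with

$$h_\tau+\mathbb E_P[\ell]>\max_{q\in\mathcal P}\big(\varphi_\tau(q)+\mathbb E_q[\ell]\big).\tag{12}$$

Adding a constant, we may assume $0\le\ell\le b$ for a positive integer $b$. A second probe sets $G=1$ with probability $\ell(s)/b$, and then lets $V$ be $b$ fresh uniform bits. Otherwise, $G=0$ and $V$ is constant. This probe has $\varphi(q)=\mathbb E_q[\ell]$ and $h=\mathbb E_P[\ell]$. By (12), its equal mixture $\tau^\star$ with $\tau$ satisfies

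$$h_{\tau^\star}>\max_{q\in\mathcal P}\varphi_{\tau^\star}(q).\tag{13}$$

*Step 3: the channel.* Embed the alphabet of $V$ in $\mathbb Z_m$. Define a MAC-WTC $W$ with inputs $X_1=(U,S_1)$ and $X_2=S_2$, where $U\in\mathbb Z_m$. The channel applies $\tau^\star$ to $(S_1,S_2)$ and outputs

$$Y=U,\qquad Z=(U+V,G).$$

For every input law, $H(Y|Z)=H(V|Z)\le H(V|G)$. By (10) and (13), $C_0(W)<h_{\tau^\star}$.

If the transmitters instead feed the source into the channel, they create a memoryless wiretap channel with input $U$ and outputs $Y$ and $(Z,F)$. Every rate below $I(U;Y)-I(U;ZF)$ is achievable on it with strong secrecy [2], [23]. For uniform $U$, this difference equals $H(V|G,F)=h_{\tau^\star}$. Hence the source is not useless. ∎

## Appendix E: Proof of Theorem 3

We show that the receiver's share is less informative than a classical variable that the eavesdropper can generate. We compare the two through operator estimators with equal means and ordered second moments. This method is used for zero-capacity and zero-key results in [24]; see also [25].

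Let $R$ be a qubit forming a singlet with $E_1$. Then $\rho^\star$ results from applying to $R$ the channel

$$\mathcal N(X)=\tfrac15X+\tfrac1{10}\operatorname{Tr}[X]\,\mathbb 1_{\mathbb C^2}+\tfrac35\operatorname{Tr}[X]\,|e\rangle\langle e|.$$

The channel $\mathcal N$ has a dilation that gives the environment $F$ an erasure flag and, when the erasure occurs, the qubit $R$ itself. By measuring a uniformly random Pauli observable in that case, the eavesdropper implements the following measurement $\mathcal Q$ on $R$. Its outcome $Q$ equals $(j,\pm)$ with operator $(\mathbb 1\pm\sigma_j)/10$, for $j\in\{1,2,3\}$, and equals $\bot$ with operator $\frac25\mathbb 1$.

**Lemma 3.** *For every system $C$ and all states $\alpha,\beta$ on $CR$, the relative entropies satisfy*

$$D(\mathcal N(\alpha)\|\mathcal N(\beta))\le D(\mathcal Q(\alpha)\|\mathcal Q(\beta)),$$

*where both channels act only on $R$.*

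*Proof.* For states $\xi,\xi'$, we use the following form of the integral representation in [26], in nats:

$$D(\xi\|\xi')=\int_0^\infty\sup_K\Big\{2\operatorname{Re}\operatorname{Tr}[K^\dagger(\xi-\xi')]-\operatorname{Tr}[\xi'KK^\dagger]-s\operatorname{Tr}[\xi K^\dagger K]\Big\}\frac{ds}{(1+s)^2}.\tag{14}$$

To verify it, let $(p_l,|u_l\rangle)$ and $(q_m,|v_m\rangle)$ be the eigenpairs of $\xi$ and $\xi'$. Optimizing each entry $\langle v_m|K|u_l\rangle$ shows that the supremum is

$$\sum_{l,m}|\langle v_m|u_l\rangle|^2\frac{(p_l-q_m)^2}{q_m+sp_l},$$

with $0/0=0$. The integral of each fraction against $ds/(1+s)^2$ is $p_l\ln(p_l/q_m)-p_l+q_m$, which proves (14). If both states are block diagonal, the optimizer can be taken block diagonal too.

For the outputs of $\mathcal N$, it therefore suffices to consider

$$K=\Big(K_0\otimes\mathbb 1+\sum_{j=1}^3K_j\otimes\sigma_j\Big)\oplus\big(K_e\otimes|e\rangle\langle e|\big),$$

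with arbitrary operators $K_0,\dots,K_3,K_e$ on $C$. Put $\bar K=\frac25K_0+\frac35K_e$. Let $\tilde K$ be the operator on $CQ$ with blocks $\tilde K_\bot=\bar K$ and $\tilde K_{j,\pm}=\bar K\pm K_j$. The adjoint channels satisfy

$$\mathcal N^*(K)=\bar K\otimes\mathbb 1+\tfrac15\sum_{j=1}^3K_j\otimes\sigma_j=\mathcal Q^*(\tilde K).\tag{15}$$

We claim that

$$\mathcal Q^*(\tilde K^\dagger\tilde K)\preceq\mathcal N^*(K^\dagger K),\qquad\mathcal Q^*(\tilde K\tilde K^\dagger)\preceq\mathcal N^*(KK^\dagger).\tag{16}$$

Both adjoints are unital and commute with multiplication by operators on $C$. By (15), subtracting $\bar K\otimes\mathbb 1$ from both $K$ and $\tilde K$ changes the two sides of each inequality equally. We may thus assume $\bar K=0$. Keeping only the middle term of $\mathcal N$, we obtain

$$\mathcal N^*(K^\dagger K)\succeq\tfrac15\sum_{j=0}^3K_j^\dagger K_j\otimes\mathbb 1\succeq\tfrac15\sum_{j=1}^3K_j^\dagger K_j\otimes\mathbb 1=\mathcal Q^*(\tilde K^\dagger\tilde K).$$

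Applying this to $K^\dagger$ gives the second inequality in (16).

By (15) and (16), the expression in braces in (14) is at least as large for $(\mathcal Q(\alpha),\mathcal Q(\beta),\tilde K)$ as for $(\mathcal N(\alpha),\mathcal N(\beta),K)$. Taking suprema and integrating proves the lemma. ∎

For classical $M$, mutual information is an average of relative entropies. Lemma 3 thus gives $I(M;CE_2)\le I(M;CQ)$ for every state of $MCR$ that is classical on $M$.

Consider a sequence of reliable and weakly secret codes. The encoder and the wiretap channel do not act on $R^N$. We may therefore replace $\mathcal N$ by $\mathcal Q$ on one copy of $R$ at a time, taking $C$ to consist of $Y^n$ and the outputs of the other copies. Then

$$\begin{aligned}H(M)&\overset{(a)}\le I(M;Y^nE_2^N)-I(M;Z^nF^N)+o(n)\\&\overset{(b)}\le I(M;Y^nQ^N)-I(M;Z^nQ^N)+o(n)\\&\overset{(c)}=I(M;Y^n|Q^N)-I(M;Z^n|Q^N)+o(n),\end{aligned}\tag{17}$$

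where

- $(a)$ follows from Fano's inequality, the Holevo bound, and secrecy;
- $(b)$ follows from the replacement just described, and from the fact that $Q^N$ can be generated from $F^N$;
- $(c)$ holds because $Q^N$ is independent of $M$.

Each value of $Q^N$ defines an ensemble of input states for $n$ channel uses. By [27], [28], the unassisted private capacity is the supremum of $\frac1n[I(M;Y^n)-I(M;Z^n)]$ over all $n$ and all such ensembles. Hence (17) proves the first assertion.

If $Z$ is trivial, secrecy holds automatically, because $F^N$ is independent of $M$. The assisted and unassisted private capacities are then the corresponding classical capacities, which proves the second assertion. ∎
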